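# Optimal Bayesian Control of a Regression at a Fixed True Parameter: Actions Can Drift on an Iterated-Logarithm Clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kiefer and Nyarko showed that the beliefs and optimal actions of a Bayesian controlling a regression converge for prior-almost every parameter. We ask what remains at a fixed parameter. We assume normal errors, compact parameter and action sets, Lipschitz mean and reward functions, strongly concave reward, and polynomial prior mass near the truth. Then most actions up to date $T$ lie near a point $\zeta_{\log^*T}$, where the sequence $\zeta_n$ has square-summable increments and approaches a level set of the true reward. Scalar actions therefore converge in density, although an example shows that they need not converge. For two-dimensional actions the description is sharp. In a correctly specified linear regression with unknown variance, every such sequence approaching a sufficiently small circle is followed with probability close to one, under a suitable prior that dominates a multiple of Lebesgue measure.

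## 1. Introduction

An agent who learns from the results of his own decisions has good reason to expect that his behavior will settle down. A firm that chooses inputs under an unknown technology, for example, holds beliefs that form a martingale according to its own probabilities. The firm faces one particular technology, however, and the martingale argument says nothing about a technology of prior probability zero. One may ask whether the firm settles down there too, provided its prior gives ample weight to nearby technologies.

Kiefer and Nyarko, cited below as KN, study the discounted control of a regression $y=g(x,\beta)+\varepsilon$ with unknown parameters in both the mean and the error distribution. Their Theorem 4.1 gives convergence of beliefs. Their Theorem 5.1 gives convergence of optimal actions when the reward is strictly concave. Both hold for almost every parameter drawn from the prior.

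This paper determines how much convergence of actions survives at a fixed parameter, for normal errors and under the conditions of Section 2. The answer involves $\log^*T$, the number of times the binary logarithm must be applied to bring $T$ down to one.

* Most actions are close to their running mean, and that mean makes only $o(\sqrt{\log^*T})$ moves of a given size by date $T$. If the action is scalar, the mean converges (Theorem 4.1).
* With two regressors this bound is essentially attained. For every discount factor there are a normal linear model and a prior under which, with probability close to one, the optimal action circles forever. It can follow any prescribed motion with square-summable steps on the clock $\log^*T$ (Theorem 5.1). The prior is a mixture of a uniform distribution and atoms.
* Scalar actions themselves, and beliefs, can diverge almost surely, even under a uniform prior (Theorem 6.1).

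Almost-everywhere convergence in related models is due to Sternby (1977) and Easley and Kiefer (1988). Kaji, Kandori and Yamamoto (2026) show that optimal learning in the Gaussian simple regression is incomplete at almost every regular parameter. Fudenberg and He (2026) obtain payoff guarantees at every parameter of a finite-outcome model as the discount factor tends to one. Nonconvergence is known in infinite-dimensional models (Feldman (1991)), for least squares under certain feedback rules (Nassiri-Toussi and Ren (1994)), and under misspecification, where even action frequencies can diverge (Nyarko (1991); Esponda, Pouzo and Yamamoto (2021)). Closest to our question is Jin (2026, Section 4.4), who exhibits cycling under correct specification. Thus the bare possibility of cycles is not new, and Theorem 6.1 serves to place it within the concave problem of KN. Our main contribution is the matching pair of Theorems 4.1 and 5.1.

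## 2. The Problem: Truth, Beliefs and Rewards

The action set $X\subset\mathbb R^k$ is compact and convex. The parameter $\theta=(\beta,\sigma)$ lies in a compact set $\Theta\subset\mathbb R^m\times(0,\infty)$. After choosing $x_t$ the agent observes

$$y_t=g(x_t,\beta)+\sigma e_t,\tag{2.1}$$

where the $e_t$ are independent standard normal variables. His prior is $\mu_0$ and his posterior after $t$ observations is $\mu_t$. Given a utility function $u$, put

$$U(x,v,\sigma)=Eu(x,v+\sigma e_1),\qquad r(x,\theta)=U(x,g(x,\beta),\sigma),\qquad r(x,\mu)=\int r(x,\theta)\,d\mu .$$

Fix a true parameter $\theta^*=(\beta^*,\sigma^*)$. Write $P^*$ for the law of the process under $\theta^*$, and $r^*(x)=r(x,\theta^*)$. The letters $c,C$ denote positive constants that may change from line to line. We assume:

**(A1)** $g$ is jointly Lipschitz, and $U$ is Lipschitz on compact sets.

**(A2)** For some $\lambda>0$ and all $\theta$, the function $r(x,\theta)+\lambda|x|^2$ is concave in $x$.

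**(A3)** $\mu_0(|\theta-\theta^*|\le s)\ge cs^C$ for $0<s\le1$.

The discount factor is $\delta\in[0,1)$. The Bayes operator is continuous here, so by Theorem 3.1 of KN an optimal policy exists and the value function satisfies

$$V(\mu)=\max_{x\in X}\{r(x,\mu)+\delta EV(\mu')\},\tag{2.2}$$

where $\mu'$ is the posterior following $x$. A maximizer is called *optimal at* $\mu$. Every optimal policy selects maximizers almost surely under the agent's probabilities. It also does so $P^*$-almost surely, because the laws of finite histories are equivalent.

Let $T_0=1$ and $T_{n+1}=2^{T_n}$, so that $\log^*T=\min\{n:T\le T_n\}$. Write $\bar x_T=T^{-1}\sum_{t\le T}x_t$.

## 3. Two Preliminary Bounds

Let $L_t(\theta)$ be the likelihood ratio of $\theta$ to $\theta^*$ after $t$ observations. Define $d\ge0$ and $D_t$ by

$$d(x,\theta)^2=(g(x,\beta)-g(x,\beta^*))^2+(\sigma-\sigma^*)^2,\qquad D_t(\theta)=\sum_{s\le t}d(x_s,\theta)^2 .$$

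The first lemma adapts the usual entropy and prior-mass argument (see Ghosal, Ghosh and van der Vaart (2000)).

**Lemma 3.1.** *Assume (A1). For each $\epsilon>0$ there is a date $t_0$ such that, with $P^*$-probability at least $1-\epsilon$, for all $t\ge t_0$,*

$$\log L_t(\theta)\le C\log t-cD_t(\theta)\ \text{ on }\Theta,\qquad \log L_t(\theta)\ge-1\ \text{ if }|\theta-\theta^*|\le t^{-4}.\tag{3.1}$$

*The numbers $c,C,t_0$ depend on neither the prior nor the policy. Under (A3), almost surely for all large $t$,*

$$\int D_t\,d\mu_t\le C\log t.\tag{3.2}$$

**Proof:** The Hellinger affinity of the two normal laws at action $x$ is at most $\exp(-cd(x,\theta)^2)$. Hence $L_t^{1/2}e^{cD_t}$ has mean at most one. Take a $t^{-4}$-net of $\Theta$ with at most $Ct^{4m+4}$ points. Outside an event of probability $Ct^{-2}$, we have $L_t^{1/2}e^{cD_t}\le t^{4m+6}$ on the net and $\max_{s\le t}|e_s|\le t$. The latter bound makes $\log L_t$ and $D_t$ Lipschitz in $\theta$ with constant $Ct^3$. Summing the exceptional probabilities over $t\ge t_0$ gives (3.1).

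Under (A3), it follows that $\int L_t\,d\mu_0\ge t^{-C}$ for large $t$. So $\mu_t(D_t>C'\log t)\le1/t$ for a large constant $C'$. Since $D_t\le Ct$, we obtain (3.2). ∎

**Lemma 3.2.** *Assume (A1) and (A2). If $x$ is optimal at $\mu$, then for every $x'\in X$,*

$$\tfrac\lambda2|x-x'|^2\le r^*(x)-r^*(x')+C\int[d(x,\theta)+d(x',\theta)]\,d\mu.\tag{3.3}$$

**Proof:** The function $V$ is a supremum of integrals of uniformly bounded functions of $\theta$. It is therefore convex and Lipschitz in total variation. If $f_\theta$ is the density of $y$ at $x$, then

$$E\|\mu'-\mu\|_{TV}\le2\int\|f_\theta-f_{\theta^*}\|_1\,d\mu\le C\int d(x,\theta)\,d\mu .$$

Compare $x$ with $x''=(x+x')/2$ in (2.2). By Jensen's inequality the expected continuation value after $x''$ is at least $V(\mu)$. Thus $r(x'',\mu)\le r(x,\mu)+C\int d(x,\theta)\,d\mu$. By (A2),

$$r(x'',\mu)\ge\tfrac12r(x,\mu)+\tfrac12r(x',\mu)+\tfrac\lambda4|x-x'|^2 .$$

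Combine these inequalities with $|r(\cdot,\theta)-r^*|\le Cd(\cdot,\theta)$. ∎

## 4. Drift of the Process $\{x_t\}$

By (3.2), the posterior respects the evidence of the first $S$ dates for a time nearly exponential in $S$. Lemma 3.2 then shows that a lasting move of size $\Delta$ within that time must raise the true reward by order $\Delta^2$. The total rise is bounded.

**Theorem 4.1.** *Assume (A1)–(A3), and fix any $\delta\in[0,1)$ and any optimal policy. The following hold $P^*$-almost surely.*

*(i) There is a random sequence $(\zeta_n)$ in $X$ such that*

$$\sum_n|\zeta_{n+1}-\zeta_n|^2<\infty,\qquad r^*(\zeta_n)\text{ converges},\tag{4.1}$$

$$\frac1T\sum_{t\le T}|x_t-\zeta_{\log^*T}|^2\to0.\tag{4.2}$$

*(ii) For each $\epsilon>0$, the largest $l$ admitting dates $t_0<\dots<t_l\le T$ with $|\bar x_{t_i}-\bar x_{t_{i-1}}|\ge\epsilon$ for all $i$ is $o(\sqrt{\log^*T})$.*

*(iii) If $k=1$, there is a random $\bar x$ with $T^{-1}\sum_{t\le T}|x_t-\bar x|^2\to0$.*

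**Proof:** Fix a path on which (3.2) eventually holds, and put $\kappa=1/(8k)$. We first show that for large $T$,

$$\frac1T\sum_{t\le T}\int d(x_t,\theta)\,d\mu_{t-1}\le CT^{-\kappa}.\tag{4.3}$$

Partition $X$ into at most $CT^{1/3}$ cells of diameter at most $T^{-1/(3k)}$. All but $CT^{2/3}$ dates $t\le T$ have at least $T^{1/3}$ earlier actions in the cell of $x_t$. At such a date,

$$d(x_t,\theta)\le CT^{-1/(3k)}+\big(T^{-1/3}D_{t-1}(\theta)\big)^{1/2}.$$

Integrating and using (3.2) gives (4.3).

Call integers $S,T$ *linked* if $S^2\le T\le\exp\sqrt S$. For a linked pair with $S$ large, and $S<t\le T$, (3.2) gives

$$\frac1S\sum_{s\le S}\int d(x_s,\theta)\,d\mu_{t-1}\le C\Big(\frac{\log T}S\Big)^{1/2}\le CS^{-1/4}.$$

Apply (3.3) with $(x,x',\mu)=(x_t,x_s,\mu_{t-1})$ and average over $s\le S$ and $t\le T$. The dates $t\le S$ contribute an error of at most $C/S$. With $A_T=T^{-1}\sum_{t\le T}r^*(x_t)$, we get

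$$\frac{\lambda}{2ST}\sum_{s\le S}\sum_{t\le T}|x_s-x_t|^2\le A_T-A_S+CS^{-\kappa}.\tag{4.4}$$

Now let $S$ be large and $S^2\le T\le\exp(\exp S)$. We claim that $S$ and $T$ are joined by at most three links. If they are not linked, then $T'=\max(S^2,\lceil(\log T)^2\rceil)$ is linked to $T$, and $T'\le e^{2S}+1$. If $S$ and $T'$ are not linked either, repeating the operation gives an integer in $[S^2,5S^2]$, which is linked to $S$.

The double average in (4.4) equals $|\bar x_S-\bar x_T|^2$ plus the two empirical variances. Adding along the links therefore yields

$$\frac cT\sum_{t\le T}|x_t-\bar x_S|^2\le A_T-A_S+CS^{-\kappa}\qquad\text{for }S^2\le T\le\exp(\exp S).\tag{4.5}$$

Apply (4.5) to the pairs $(T_n,T_{n+1})$. The averages $A_T$ are bounded and $\sum T_n^{-\kappa}<\infty$. Hence $A_{T_n}$ has a limit $A_\infty$, and $\zeta_n=\bar x_{T_{n-2}}$ has square-summable increments.

If $\log^*T=n$ is large, (4.5) applies to both $(T,T_{n+1})$ and $(T_{n-2},T)$. The first pair gives $A_T\le A_\infty+o(1)$. The second then gives (4.2) and $A_T\to A_\infty$. Since $r^*$ is Lipschitz, $r^*(\zeta_n)\to A_\infty$. This proves (i).

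By (4.2), $\bar x_t-\zeta_{\log^*t}\to0$. So all but a bounded number of the moves in (ii) each use at least $\epsilon/2$ of the length $\sum_{n<\log^*T}|\zeta_{n+1}-\zeta_n|$. This length is $o(\sqrt{\log^*T})$ by (4.1) and the Cauchy–Schwarz inequality applied to tails.

Finally, the set of limit points of $(\zeta_n)$ is connected, because the increments tend to zero. It lies in a level set of $r^*$. When $k=1$, strict concavity allows at most two points in that level set. So $\zeta_n$ converges, which proves (iii). ∎

## 5. Optimal Actions with a Prescribed Drift

Let $X$ be the closed unit disc in $\mathbb R^2$, and consider

$$y=\alpha+\gamma\cdot x+\sigma e,\qquad u(x,y)=y-\tfrac12|x|^2,$$

$$\Theta=\{(\alpha,\gamma,\sigma):|\alpha|\le a,\ |\gamma|\le a,\ |\sigma-1|\le a\},\qquad\theta^*=(0,0,1).$$

Assumptions (A1) and (A2) hold. The level sets of $r^*(x)=-|x|^2/2$ are circles.

**Theorem 5.1.** *For each $\delta\in[0,1)$ there is $a_0>0$ such that the following holds whenever $0<a\le a_0$. Let $(\zeta_n)$ be any deterministic sequence satisfying (4.1) with $\lim|\zeta_n|=\rho\in(0,a)$, and let $\epsilon>0$. There is a prior, dominating a positive multiple of Lebesgue measure on $\Theta$, such that under every optimal policy*

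$$P^*\big(x_t-\zeta_{\log^*t}\to0\big)\ge1-\epsilon .$$

Such a prior satisfies (A3) at every point of $\Theta$. Taking $\zeta_n$ on the circle at angle $\sqrt n/\log(n+1)$ produces infinitely many laps, at nearly the rate allowed by Theorem 4.1(ii). Even the time average of the actions then diverges.

The construction uses a sequence of false parameters. Each predicts correctly at its own best action and at the best action of its predecessor, which it eventually displaces. Meanwhile the diffuse part of the prior is penalized for having to estimate both a mean and a variance, as in Schwarz (1978).

### The false parameters

Identify $\mathbb R^2$ with $\mathbb C$. For large $n$, choose arguments $\psi_n$ of $\zeta_n$ with square-summable increments. By perturbing these increments summably, we can choose $\varphi_j$, $j\ge1$, such that

* $0<|\varphi_j|<\pi/2$, and $|\varphi_j|\ge2^{-j}$ for large $j$;
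* $\prod_j\cos\varphi_j\ge\rho/a$;
* the differences $\varphi_j-(\psi_{j+1}-\psi_j)$ are absolutely summable.

Set $z_{j+1}=z_je^{i\varphi_j}\cos\varphi_j$, with $z_1$ chosen so that $z_j-\zeta_j\to0$. Then $\rho\le|z_j|\le a$. The steps $\Delta_j=|z_{j+1}-z_j|$ tend to zero and satisfy $c_02^{-j}\le\Delta_j\le a$ for some $c_0>0$.

Let $\theta_j=(-|z_j|^2,z_j,1)$, whose mean function is $h_j(x)=z_j\cdot(x-z_j)$. Since $z_j\cdot z_{j+1}=|z_{j+1}|^2=|z_j|^2-\Delta_j^2$,

$$h_j(z_j)=h_{j+1}(z_j)=0,\qquad h_j(z_{j+1})=-\Delta_j^2,\qquad h_i(z_j)\le-\tfrac12\Delta_{j-1}^2\quad(i<j).\tag{5.1}$$

The last bound follows from $h_i(z_j)\le(|z_j|^2-|z_i|^2)/2$.

We next locate the optimal action. Related comparisons between the cost of experimentation and the value of information appear in Rosenberg, Solan and Vieille (2009) and Kaji, Kandori and Yamamoto (2026).

**Lemma 5.2.** *There is $a_0=a_0(\delta)\in(0,1/100]$ such that the following holds for $a\le a_0$. Suppose $\mu$ gives mass $(1-p)(1-q)$ to $\theta_j$ and mass $(1-p)q$ to $\theta_{j+1}$. If $x$ is optimal at $\mu$, then*

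$$|x-z_j-q(z_{j+1}-z_j)|\le q\Delta_j^2+p.\tag{5.2}$$

**Proof:** In this proof expectations are the agent's, starting from $\mu$, and constants are absolute. Write $\Delta=\Delta_j$ and $\xi_t=\int\gamma\,d\mu_t$. Then

$$r(x,\mu_t)=\int\alpha\,d\mu_t+\tfrac12|\xi_t|^2-\tfrac12|x-\xi_t|^2 .$$

Posterior means are martingales. So, up to a term independent of the policy, twice the value of a policy is

$$\sum_{t\ge0}\delta^tE\Big[\frac\delta{1-\delta}|\xi_{t+1}-\xi_t|^2-|x_{t+1}-\xi_t|^2\Big].$$

The policy $x_{t+1}=\xi_t$ makes this sum nonnegative. An optimal policy beginning with $x$ therefore satisfies

$$W:=\sum_{t\ge0}\delta^tE|x_{t+1}-\xi_t|^2\le\frac1{1-\delta}\sum_{t\ge0}\delta^tE|\xi_{t+1}-\xi_t|^2.\tag{5.3}$$

Let $f_\theta$ be the density of $y_{t+1}$ under $\theta$. Put $f=\int f_\theta\,d\mu_t$ and $\|\phi\|^2=\int\phi^2/f\,dy$. For $a\le1/100$ we have $f\ge ce^{-0.6y^2}$, while the derivatives of the normal density in its mean and in $\sigma$ are bounded by $Ce^{-0.4y^2}$. Hence $\|f_\theta-f_{\theta'}\|$ is at most $C$ times the distance between the two pairs of means and standard deviations. In particular, $\|f_\theta-f\|\le Ca$.

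Let $w_t=\mu_t(\{\theta_{j+1}\})$, and let $p_t$ be the mass outside $\{\theta_j,\theta_{j+1}\}$. We have $d\mu_{t+1}-d\mu_t=f^{-1}(f_\theta-f)\,d\mu_t$. Minkowski's inequality and the martingale property give

$$Ew_t^2\le(1+Ca^2)^tq^2,\qquad Ep_t^2\le(1+Ca^2)^tp^2 .$$

Also $h_{j+1}(x)-h_j(x)=(z_{j+1}-z_j)\cdot(x-z_j)$ and $|\xi_t-z_j|\le\Delta+2ap_t$. Therefore

$$\|f_{\theta_{j+1}}-f\|\le C\Delta(|x_{t+1}-\xi_t|+\Delta)+Cap_t .$$

Now $\xi_{t+1}-\xi_t=\int(\gamma-z_j)f^{-1}(f_\theta-f)\,d\mu_t$. Its conditional $L^2$ norm is thus at most

$$w_t\Delta\|f_{\theta_{j+1}}-f\|+Ca^2p_t\le Ca\big(|x_{t+1}-\xi_t|+w_t\Delta^2+p_t\big).$$

If $a$ is at most a small multiple of $1-\delta$, substitution in (5.3) gives

$$W\le\tfrac12W+Ca^2(1-\delta)^{-2}(q^2\Delta^4+p^2).$$

After decreasing that multiple, $|x-\xi_0|\le\sqrt W\le(q\Delta^2+p)/2$. Since $|\xi_0-z_j-q(z_{j+1}-z_j)|\le2ap$, (5.2) follows. ∎

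By (5.1) and (5.2), both $|h_j(x)+q\Delta_j^2|$ and $|h_{j+1}(x)|$ are at most $a(q\Delta_j^2+p)$. With $a\le1/100$ this gives

$$\begin{gathered}(q\Delta_j^2+p)^2\le3(h_j(x)^2+p^2),\qquad h_j(x)^2\le3(q^2+p^2),\\ h_{j+1}(x)^2\le\frac{h_j(x)^2+p^2}{1000},\qquad|x-z_j|^2\le\frac{12(h_j(x)^2+p^2)}{\Delta_j^2}.\end{gathered}\tag{5.4}$$

### Proof of Theorem 5.1

**The prior.** Let $B_{j+1}=e^{3B_j}$ for $j\ge0$. We take $B_0$ sufficiently large in terms of $a$, $c_0$ and $\epsilon$. The numerical inequalities below are understood in this sense, and they hold uniformly in $j$ and the policy.

Before normalization, the prior has mass $1$ at $\theta_1$, mass $e^{-B_j}$ at $\theta_{j+1}$ for $j\ge1$, and a continuous part of constant density $e^{-B_2}$ on $\Theta$.

Let $M^i_t$ be the unnormalized prior mass of $\theta_i$ multiplied by $L_t(\theta_i)$. Let $M^c_t=e^{-B_2}\int_\Theta L_t\,d\theta$. These are nonnegative $P^*$-martingales. Define

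$$\tau_1=0,\qquad\tau_{j+1}=\inf\{t>\tau_j:M_t^{j+1}\ge e^{B_j}M_t^j\}.$$

*Stage* $j$ runs from $\tau_j$ to $\tau_{j+1}$. In discussing it we abbreviate

$$b=B_{j-1},\qquad B=B_j,\qquad N=\tau_j,\qquad R_t=M^c_t+\sum_{i\ne j,j+1}M^i_t,\qquad H^i_t=\sum_{s=N+1}^th_i(x_s)^2.$$

We may assume that $1/\Delta_j$ and, for $j\ge2$, $1/\Delta_{j-1}$ are at most $b^{1/100}$. At belief $\mu_t$ the quantities in Lemma 5.2 satisfy

$$q_t=\frac{M_t^{j+1}}{M_t^j+M_t^{j+1}},\qquad p_t\le\frac{R_t}{M_t^j+M_t^{j+1}}.$$

**The good event.** Ville's inequality says that a nonnegative martingale ever exceeds $b$ times its starting value with probability at most $1/b$. Apply it from date $0$ to the atoms. On $\{N<\infty\}$, apply it from date $N$ to $R_t$ and to $\exp(\pm\frac12\sum_{s=N+1}^th_i(x_s)e_s-\frac18H^i_t)$ for $i=j,j+1$. Outside an event of probability $8/b$, for all $t\ge N$,

$$M^j_t\le b,\qquad M^{j+1}_t\le be^{-B},\qquad\sum_{i\ge j+2}M^i_t\le2be^{-B_{j+1}},\qquad R_t\le bR_N,\tag{5.5}$$

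$$-\tfrac34H^i_t-2\log b\le\log(M^i_t/M^i_N)\le-\tfrac14H^i_t+2\log b\qquad(i=j,j+1).\tag{5.6}$$

Next, for any predictable sequence with $|v_s|\le2$, outside an event of probability $4/b$,

$$\Big|\sum_{s\le t}v_se_s\Big|\le8\Big(1+\sum_{s\le t}v_s^2\Big)^{1/2}\log\log t\qquad\text{for all }t\ge e^b.\tag{5.7}$$

To see this, apply Ville's inequality at level $bl^2$ to the exponential martingales with coefficients $\pm2^{-l/2}v_s$, for $l\ge1$. Then choose $l$ with $2^{l-1}\le1+\sum_{s\le t}v_s^2<2^l$, noting that $l\le2\log t$.

For $j\ge2$, let $\hat z_s=z_{j-1}$ if $s\le N$ and $\hat z_s=z_j$ otherwise. We impose (5.7) for four sequences: $1_{\{s\le N\}}$, $1_{\{s>N\}}$ and the two coordinates of $x_s-\hat z_s$.

Finally, for all $t\ge e^{B_1}$ we impose (3.1) and

$$\Big|\sum_{s\le t}(e_s^2-1)\Big|\le\tfrac1{100}\sqrt{t\log t}.\tag{5.8}$$

The failure probabilities of (5.5)–(5.7), over all stages, total at most $\sum_{j\ge1}24/B_{j-1}$. By Lemma 3.1 and the law of the iterated logarithm, all the conditions hold together with probability at least $1-\epsilon$ when $B_0$ is large. The remainder of the proof is deterministic on this event.

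**The induction.** We show that every stage $j\ge2$ begins with

$$e^{1.5b}\le N\le e^{2.5b},\quad M^j_N\ge e^{-1.1b},\quad R_N\le e^{-b/5}M^j_N,\quad\sum_{s\le N}|x_s-z_{j-1}|^2\le b^{5/4}.\tag{5.9}$$

Consider stage $1$, where $N=0$ and $M^1_0=1$, or a stage $j\ge2$ satisfying (5.9). Call a date $t$ *regular* if $N\le t\le\tau_{j+1}$ and $\sum_{s=N}^{t-1}p_s^2\le1$. The date $N$ is regular, and so is every date of the stage that precedes a regular date. Let $t$ be regular, and write $H_t=H_t^j$.

*Step 1: bounds throughout the stage.* By (5.8),

$$\log L_N(\theta_{j+1})\ge-\sum_{s\le N}(1+e_s^2/2)\ge-2N\ge-2B^{5/6}.$$

By (5.4), $H^{j+1}_t\le(H_t+1)/1000$. So (5.5) and (5.6) give

$$\log M^{j+1}_t\ge-1.02B-H_t/1000,\qquad\log M^j_t\le3\log b-H_t/4 .$$

For $N<t<\tau_{j+1}$ the difference of these logarithms is less than $B$, so $H_t\le8.2B$. One further date adds at most $1$. Hence at every regular date,

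$$H_t\le9B,\qquad M^{j+1}_t\ge e^{-1.1B},\qquad\sum_{s=N}^{t-1}q_s^2\le30B\Delta_j^{-4},\qquad t\le e^{2.5B}.\tag{5.10}$$

The third bound comes from (5.4). The fourth follows from the third, since $q_s\ge e^{-1.1B}/(2b)$.

*Step 2: the stage is long.* If also $t\le e^{1.5B}$, then

$$H_t\le6,\qquad M^j_t\ge b^{-3}M^j_N,\qquad q_t\le M_t^{j+1}/M^j_t\le e^{-0.9B}.\tag{5.11}$$

Indeed, the first bound implies the other two by (5.5), (5.6) and $M^j_N\ge e^{-1.1b}$. The third bound at earlier dates gives $H_t\le3(te^{-1.8B}+1)\le6$ by (5.4). So (5.11) follows by induction from $H_N=0$. In particular, such a date is not $\tau_{j+1}$.

For $j\ge2$, (5.4) and (5.9) now show that at every regular date,

$$Q_t:=\sum_{s\le t}|x_s-\hat z_s|^2\le b^{5/4}+12(H_t+1)\Delta_j^{-2}\le(\log t)^{3/2}.\tag{5.12}$$

Here we use $H_t\le6$ and $\log t\ge1.5b$ if $t\le e^{1.5B}$, and $H_t\le9B$ otherwise.

*Step 3: the other parameters have little weight.* Let $j\ge2$, and put $n=t-N$. We claim that

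$$R_t\le t^{1/10}(Nnt)^{-1/2}\qquad\text{if }n\ge(\log t)^2.\tag{5.13}$$

For $\theta\in\Theta$ let $h(x)=\alpha+\gamma\cdot x$, and put

$$J=\sum_{s\le t}h(x_s)^2,\qquad\hat J=Nh(z_{j-1})^2+nh(z_j)^2 .$$

Then $|J^{1/2}-\hat J^{1/2}|\le Q_t^{1/2}$. Write $h(x_s)=h(\hat z_s)+\gamma\cdot(x_s-\hat z_s)$. By (5.7) and (5.12), simultaneously for all $\theta$,

$$\Big|\sum_{s\le t}h(x_s)e_s\Big|\le C\big(J^{1/2}+(\log t)^{3/4}\big)\log\log t .$$

Maximizing over $J$ shows that $\chi:=2\sum_{s\le t}h(x_s)e_s-J\le(\log t)/100$. With $v=t^{-1}\sum_{s\le t}e_s^2$,

$$\log L_t(\theta)=\Big[-t\log\sigma+\frac{tv}2(1-\sigma^{-2})\Big]+\frac\chi{2\sigma^2}.$$

The bracket is at most $\frac t2(v-1-\log v)\le t(v-1)^2$. By (5.8), $L_t\le t^{1/50}$ on $\Theta$.

By (3.1), $L_t(\theta)\le t^{-10}$ unless $J+t(\sigma-1)^2\le C\log t$. In that case

$$\hat J\le3(\log t)^{3/2},\qquad t(\sigma-1)^2\le C\log t.\tag{5.14}$$

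Use as coordinates $h(z_{j-1})$, $h(z_j)$, $\sigma$, and the component of $\gamma$ orthogonal to $z_j-z_{j-1}$. This change of variables has Jacobian $\Delta_{j-1}$ in absolute value. The subset (5.14) of $\Theta$ thus has volume at most $C(\log t)^2\Delta_{j-1}^{-1}(Nnt)^{-1/2}$. Since $\Delta_{j-1}^{-1}\le(\log t)^{1/100}$, it follows that $M^c_t\le\frac12t^{1/10}(Nnt)^{-1/2}$.

For $\theta_i$ with $i<j$, (5.1) gives $\hat J\ge n\Delta_{j-1}^4/4$, which violates (5.14). These atoms contribute at most $2t^{-10}$ to $R_t$. The atoms with $i\ge j+2$ contribute at most $t^{-10}$, by (5.5) and $t\le e^{2.5B}$. This proves (5.13).

*Step 4: regularity persists.* For $j\ge2$, divide the regular dates into three classes.

* If $n<(\log t)^2$, then $t\le2N$, so there are at most $8b^2$ such dates. At each, $p_t\le b^4e^{-b/5}$ by (5.5), (5.9) and (5.11).
* If $n\ge(\log t)^2$ and $t\le e^{1.5B}$, then (5.9), (5.11) and (5.13) give
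$$p_t^2\le b^6e^{2.2b}(Nn)^{-1}t^{-0.8}\le b^6e^{2.2b}N^{-1.7}n^{-1.1}\le b^6e^{-0.35b}n^{-1.1}.$$
* If $t>e^{1.5B}$, then $n\ge t/2$, and (5.13) gives $R_t\le t^{-0.9}$. By (5.10),
$$R_t\le e^{-B/4}M^{j+1}_t.\tag{5.15}$$
Thus $p_t\le e^{-B/4}q_t$. These dates contribute at most $e^{-B/2}(30B\Delta_j^{-4}+1)$ to the sum of squares.

For $j=1$, (5.5) gives $R_t\le3be^{-B_2}\le e^{-10B}$. By (5.10), we then have (5.15) and $p_t\le e^{-8B}$ at every regular date.

In all cases $\sum_{s=N}^tp_s^2\le e^{-b/4}$. So $t+1$ is regular whenever $t$ is regular and $t<\tau_{j+1}$. Every date of the stage is therefore regular.

Steps 1 and 2 now give $e^{1.5B}\le\tau_{j+1}\le e^{2.5B}$ and $M^{j+1}_{\tau_{j+1}}\ge e^{-1.1B}$. At $t=\tau_{j+1}$, the remainder for the next stage is at most

$$R_t+M^j_t\le(e^{-B/4}+e^{-B})M^{j+1}_t\le e^{-B/5}M^{j+1}_t.$$

Also $\sum_{s\le t}|x_s-z_j|^2\le4N+12(9B+1)\Delta_j^{-2}\le B^{5/4}$. This is (5.9) for stage $j+1$, and the induction is complete.

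**The limit.** For $\tau_j\le t<\tau_{j+1}$, (5.2) gives

$$|x_{t+1}-z_j|\le2\Delta_j+e^{-B_{j-1}/8},$$

which tends to zero. The inequalities $B_{j+1}\ge2^{B_j}$ and $5B_{j+1}\le2^{5B_j}$ show that $\log^*B_j=j+O(1)$. By (5.9), $\log^*t=j+O(1)$ throughout stage $j$. Since $z_j-\zeta_j\to0$ and $\zeta_{j+1}-\zeta_j\to0$, we conclude that $x_t-\zeta_{\log^*t}\to0$. ∎

On the good event the posterior mass outside $\{\theta_j,\theta_{j+1}\}$ tends to zero. If $(\zeta_n)$ circles forever, beliefs therefore diverge, and a neighborhood of the truth loses all its mass. Yet every point of the circle is then a limit point of the actions, so the smallest eigenvalue of the design matrix tends to infinity. Lai and Wei (1982) showed that such divergence alone is likewise insufficient for consistency of least squares.

## 6. Scalar Actions Need Not Converge

The averaging in Theorem 4.1(iii) cannot be removed. Let $X=[0,1]$, $\sigma=1$ and $u(x,y)=y-x-x^2/2$. Give $\beta$ the uniform prior on $[-1,1]\cup[2,3]$, and set

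$$g(x,\beta)=\begin{cases}-\beta^2,&\beta\in[-1,1],\\ \beta x,&\beta\in[2,3].\end{cases}$$

Take $\beta^*=0$. Assumptions (A1)–(A3) hold.

**Theorem 6.1.** *In this example, for every $\delta\in[0,1)$ and every optimal policy, $P^*$-almost surely*

$$\sum_{t\le T}x_t^2=O(\log T)\qquad\text{and}\qquad\limsup_tx_t=1.$$

*Neither actions nor beliefs converge.*

**Proof:** Let $M^0_t$ and $M^1_t$ be the integrals of $L_t$ over the two intervals, so that $Z_t=M^1_t/M^0_t$ is the posterior odds of $[2,3]$.

Suppose $x$ is optimal at a belief giving mass $w$ to $[2,3]$. Replace the first action by $0$ and keep the subsequent responses to observations. On $[-1,1]$ this gains at least $x$. On $[2,3]$ it loses at most $Cx$, since the first reward and the law of the first observation (in total variation) each change by at most $3x$. Hence $(1-w)x\le Cwx$. So for some $c_1>0$,

$$x_{t+1}=0\quad\text{whenever }Z_t<c_1.\tag{6.1}$$

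Relative to full information, always playing $1$ loses at most $C(1-w)$, whereas starting with $x$ loses at least $w(1-x)^2/2$. Thus

$$(1-x_{t+1})^2\le C/Z_t.\tag{6.2}$$

By (3.1), eventually $Z_t\le t^C\exp(-c\sum_{s\le t}x_s^2)$. By (6.1), the next action is zero whenever this sum exceeds a large multiple of $\log t$. This proves the first assertion.

We next show that $\sup_tZ_t=\infty$. Write $Z_{t+1}=Z_t\phi(e_{t+1})$, where $\phi=f^1/f^0$ is the ratio of the predictive densities conditional on the two intervals. The derivative of $\log\phi$ is a difference of conditional means of $g$, so it lies in $[2x_{t+1},4]$. Also $c\le\phi(0)\le C$.

Let $E_t$ denote conditional expectation under $P^*$. These bounds give $E_t\phi^2\le C$ and $\operatorname{Var}_t\phi\ge cx_{t+1}^2$. Since $\phi$ is increasing and $f^0$ mixes normal laws with nonpositive means, $E_t\phi\ge\int\phi f^0=1$. Together with (6.1), this yields

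$$E_tZ_{t+1}^2-Z_t^2\ge cx_{t+1}^2.\tag{6.3}$$

Fix $K>1$, and let $\nu$ be the first date with $Z_t>K$. For $t<\nu$ we have

$$E_t[Z_{t+1}^2;Z_{t+1}>K]\le CK^2P^*_t(Z_{t+1}>K).\tag{6.4}$$

Indeed, the event has the form $\{e_{t+1}>y_0\}$. If $y_0\le0$, its probability is at least $1/2$, and $E_t\phi^2\le C$ suffices. If $0<y_0<\infty$, then $Z_{t+1}\le K\exp(4(e_{t+1}-y_0))$ on the event, and the conditional overshoot $e_{t+1}-y_0$ is stochastically smaller than $|e_1|$.

Summing (6.4) gives $\sup_tE^*Z_{t\wedge\nu}^2\le CK^2$. By (6.3), $E^*\sum_{t\le\nu}x_t^2<\infty$. Consequently $\sum_tx_t^2<\infty$ almost surely on $\{\sup_tZ_t<\infty\}$. On that event $\sum_tx_te_t$ converges, so $\inf_tM^1_t>0$.

On the other hand, the nonnegative martingale

$$M^0_t=\int_{-1}^1\exp\Big(-\beta^2\sum_{s\le t}e_s-\frac{t\beta^4}2\Big)d\beta$$

converges almost surely. Its limit is zero, as one sees along the infinitely many dates with $\sum_{s\le t}e_s\ge0$. Thus $Z_t\to\infty$ on $\{\sup_tZ_t<\infty\}$, and this event must be null.

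By (6.2), $\limsup x_t=1$, while the first assertion gives $\liminf x_t=0$. If beliefs converged, $\mu_t([2,3])$ would converge to its upper limit $1$. Then (6.2) would force $x_t\to1$, a contradiction. ∎

## 7. Conclusion

We have studied optimal Bayesian control of a normal regression at a fixed true parameter, under (A1)–(A3). Scalar actions converge in density but need not converge. Vector actions can drift along a level set of the true reward, with square-summable steps on the clock $\log^*T$. In a linear model with two regressors and unknown variance, every such drift along a small circle occurs with high probability for some prior. That prior has atoms chosen with the drift in view. We have not determined whether the same drift can occur in the linear model when the prior has a density bounded above and away from zero.

## References

Easley, D. and N. M. Kiefer (1988), "Controlling a Stochastic Process with Unknown Parameters," *Econometrica* 56, 1045–1064.

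Esponda, I., D. Pouzo and Y. Yamamoto (2021), "Asymptotic Behavior of Bayesian Learners with Misspecified Models," *Journal of Economic Theory* 195; arXiv:1904.08551.

Feldman, M. (1991), "On the Generic Nonconvergence of Bayesian Actions and Beliefs," *Economic Theory* 1.

Fudenberg, D. and K. He (2026), "Patient Learning in Endogenous Environments," arXiv:2611.37896.

Ghosal, S., J. K. Ghosh and A. W. van der Vaart (2000), "Convergence Rates of Posterior Distributions," *Annals of Statistics* 28.

Jin, D. J. (2026), "Singular Equilibrium and Selection of Narratives," arXiv:2610.11615.

Kaji, T., M. Kandori and Y. Yamamoto (2026), "Persistent Misperception with Correctly Specified Models," Parts I and II, arXiv:2611.39026 and arXiv:2611.39027.

Kiefer, N. M. and Y. Nyarko [KN], "Optimal Bayesian Control of a Nonlinear Regression Process with Unknown Parameters."

Lai, T. L. and C. Z. Wei (1982), "Least Squares Estimates in Stochastic Regression Models with Applications to Identification and Control of Dynamic Systems," *Annals of Statistics* 10.

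Nassiri-Toussi, K. and W. Ren (1994), "On the Convergence of Least Squares Estimates in White Noise," *IEEE Transactions on Automatic Control* 39.

Nyarko, Y. (1991), "Learning in Mis-specified Models and the Possibility of Cycles," *Journal of Economic Theory* 55.

Rosenberg, D., E. Solan and N. Vieille (2009), "On the Optimal Amount of Experimentation in Sequential Decision Problems," arXiv:0907.2002.

Schwarz, G. (1978), "Estimating the Dimension of a Model," *Annals of Statistics* 6.

Sternby, J. (1977), "On Consistency for the Method of Least Squares Using Martingale Theory," *IEEE Transactions on Automatic Control* 22.
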